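# A short derivation of corrected confidence intervals for a secondary mean after a sequential test

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weng and Coad gave a very weak expansion for a renormalised pivot for the second mean of a bivariate normal process, when the first component determines the sample size and the covariance matrix is unknown. We derive this expansion from Taylor's formula, Doob's inequality and Anscombe's theorem. The argument moves the mean along a single line and needs neither Stein's identity nor Wald-type moment equations. The error term is uniform over test functions bounded by one. For general stopping times there is one additional term, which vanishes for symmetric test functions and is negligible for the class of tests that Weng and Coad consider. Two examples show the need for the conditions imposed.

## 1. Introduction

When a trial is stopped on the basis of a primary response, the usual confidence interval for the mean of a correlated secondary response no longer has its nominal coverage. One remedy is to correct the mean and variance of the usual pivot. The correction can be justified by a very weak expansion, in which probabilities are averaged against a smooth prior density before being expanded.

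Such expansions are due to Woodroofe [10], who later derived them from Stein's identity [11] and applied them to a truncated sequential probability ratio test [12]. The method was extended to adaptive linear models by Woodroofe and Coad [13], and to exponential families and autoregressions by Weng and Woodroofe [7, 8]. For secondary parameters, Whitehead, Todd and Hall [9] compute the corrections numerically, and Keener [3] gives expansions at a fixed parameter value for linear boundaries. Lai, Su and Chuang [4] obtain the mean correction from Anscombe's theorem by neglecting the overshoot.

Our subject is the main result of Weng and Coad [5, Theorem 5], an expansion with error $o(1/a)$ for an unknown covariance matrix. Its proof starts from the posterior expansions of [7]. It then develops Wald-type equations for stopped quadratic forms, and uses these to calculate biases and variances of the sample variances and the sample correlation.

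We avoid these calculations. An exact change of variable reduces the problem to a normal integral that depends smoothly on four small quantities. The quadratic terms in its Taylor expansion require only a central limit theorem, and just two linear terms need separate attention.

Several of the ingredients are familiar. Expanding a prior against a normal likelihood is Laplace's method. Absorbing a change of location and scale into the normal density is a device of [13], also used in [5, 7]. The bias calculation in Lemma 6 follows the idea of differentiating the likelihood, for which see Coad and Woodroofe [2] and also [5, 6].

The model is described in Section 2 and the theorem is stated in Section 3. Section 4 contains the examples and Section 5 some remarks. The proofs are in Appendix A.

## 2. The bivariate normal model

### 2.1. Stopping times

Let $X_j=(X_{1j},X_{2j})'$, $j\ge1$, be independent bivariate normal vectors with mean $\theta=(\theta_1,\theta_2)'$, variances $\sigma_1^2,\sigma_2^2$ and correlation $\gamma$. Write $\psi=(\sigma_1^2,\sigma_2^2,\gamma)$ and
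$$\lambda=(\psi,\theta)\in\Lambda=(0,\infty)^2\times(-1,1)\times\mathbb R^2 .$$
Let $\hat\lambda_n$ consist of the sample variances (with divisor $n-1$), correlation and means of the first $n$ observations. A hat without the index $n$ refers to the stopping time $N=N_a<\infty$. All limits are as $a\to\infty$.

As in [5], we suppose that there is a continuous function $\rho\ge0$ such that
$$a/N\to\rho^2(\theta_1)\quad\text{in $P_\lambda$-probability, for almost every }\lambda, \tag{1}$$
and that for each compact $K\subset\Lambda$ there is an $\eta>0$ with
$$\sup_{\lambda\in K}P_\lambda(N\le\eta a)=o(1/a). \tag{2}$$
The pivot involves $\rho'(\hat\theta_1)$. We therefore assume that $\rho$ is an indefinite integral of a function $\rho'$ that is locally bounded and continuous almost everywhere.

The class of tests specified in Section 4.1 of [5], and invoked in the proof of its Lemma 7, is
$$N=\inf\{n\ge m_0: nq(\hat\theta_{n1})\ge a\}\wedge m,\qquad m_0=\lfloor a/\epsilon_0^2\rfloor,\quad m=\lfloor a/\epsilon^2\rfloor, \tag{3}$$
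where $0<\epsilon<\epsilon_0$. For these tests, $\rho^2=\max\{\epsilon^2,\min(q,\epsilon_0^2)\}$, and the final estimate nearly determines the sample size.

**Lemma 1.** *If $\rho$ is locally Lipschitz, then the stopping time (3) satisfies (1), (2) and*
$$E_\lambda\min\big\{1,\,|\sqrt{a/N}-\rho(\hat\theta_1)|\big\}=o(a^{-1/2})\quad\text{uniformly on compact subsets of }\Lambda. \tag{4}$$

The proof is in Appendix A.5.

### 2.2. The renormalised pivots

Let $Z=\sqrt N(\theta_2-\hat\theta_2)/\sigma_2$ and $\kappa=-\sigma_1\gamma\rho'(\theta_1)$. Following [5], we distinguish four cases. In case $k=0$, $\psi$ is known. In cases $k=1,2,3$, its unknown components are respectively $\gamma$, the two variances, and all three.

Obtain $\hat\kappa$ from $\kappa$ by substituting estimates for $\theta_1$ and for the unknown components of $\psi$. Let $\mu$ be $\hat\kappa/\sqrt a$, truncated at $\pm a^{-1/3}/\log a$. Let $\tau=(1+\hat\kappa^2/a)^{1/2}$ if $\hat\kappa^2\le\sqrt a/\log a$, and $\tau=1$ otherwise. The pivots are
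$$Z_N^{(k)}=\frac{(1+\delta)^{-1/2}Z-\mu}{\tau}, \tag{5}$$
where $\delta=\hat\sigma_2^2/\sigma_2^2-1$ for $k=2,3$ and $\delta=0$ for $k=0,1$. They may be defined arbitrarily when $N=1$.

## 3. The very weak expansion

Let $\Xi$ be the class of probability densities $\xi$ with compact support in $\Lambda$ and with a Lipschitz gradient on $\Lambda$. This is the sense in which we read the condition of bounded second derivatives in [5], where Stein's identity is applied without boundary terms. The product form assumed there is not needed. Write $E_\xi=\int E_\lambda(\cdot)\,\xi(\lambda)\,d\lambda$.

Let $\phi$ be the standard normal density, and let $H_0=1$, $H_1=z$, $H_2=z^2-1,\dots$ be the Hermite polynomials. For a bounded measurable $h$, put $h_j=\int hH_j\phi$ and
$$\Phi_4h=\int\Big\{\tfrac14(z^2-1)^2-\tfrac12\Big\}h(z)\phi(z)\,dz=h_2+\tfrac14h_4 .$$

**Theorem 2.** *Let $\xi\in\Xi$, let $k=2$ or $3$, and assume (1) and (2).*

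(i) *There are numbers $b_a$, not depending on $h$, such that, uniformly over $|h|\le1$,*
$$E_\xi\{h(Z_N^{(k)})\}=h_0+\frac1a(\Phi_4h)E_\xi(\rho^2)+b_ah_1+o(1/a). \tag{6}$$

(ii) *Suppose also that $\rho'$ is locally of bounded variation, and that $N$ is given by (3) or, more generally, satisfies (4). Then $b_a=o(1/a)$. Hence, uniformly over $|h|\le1$,*
$$\int_\Lambda\Big[E_\lambda\{h(Z_N^{(k)})\}-h_0-\frac1a(\Phi_4h)\rho^2(\theta_1)\Big]\xi(\lambda)\,d\lambda=o(1/a). \tag{7}$$

The proof is in Appendix A.4, where $b_a$ is given by (12). Relation (7) is the conclusion of Theorem 5 of [5]. By (i), it holds for all symmetric $h$ without the conditions of (ii).

The conditions of (ii) are not listed in the statement of that theorem, but they are weaker than those used in its proof. That proof appeals to (3), and it takes $\kappa$ to be piecewise twice continuously differentiable (see the remark after Lemma 11 of [5]). Section 4 shows that (7) can fail if either condition is omitted. Both hold for the truncated sequential probability ratio test, $q(y)=|y|$, and for the repeated significance test, $q(y)=y^2$.

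Taking $\delta=0$ in the proof gives the following result, which for $k=1$ is Corollary 6 of [5].

**Corollary 3.** *For $k=0,1$, Theorem 2 holds with the terms in $\Phi_4h$ deleted.*

## 4. Two examples

The examples play no part in the proof. In both, $h=1_{(0,\infty)}$, so that (7) asserts that $P_\xi(Z_N^{(k)}>0)=\frac12+o(1/a)$. The prior is a smooth product density supported in $\{\gamma>0\}$, whose factor for $\theta_1$ is positive on $[0,1]$.

### 4.1. A slowly converging sample size

Let $n=\lceil a\rceil$. Take $N=n$ if $\hat\theta_{n1}\le0$, and $N=n'=n+\lceil a^{3/4}\rceil$ otherwise. Then (1) and (2) hold with $\rho\equiv1$, so $\mu=0$. With $D$ as in Appendix A.2, we have $\int D\xi\,d\lambda=0$, and (12) gives
$$b_a=\Big(\frac1{\sqrt{n'}}-\frac1{\sqrt n}\Big)\int P_\lambda(\hat\theta_{n1}>0)\,D\xi\,d\lambda+o(1/a)\sim\frac{1}{2a^{3/4}}\iint\sigma_1\gamma\,\xi(\psi,0,\theta_2)\,d\psi\,d\theta_2 .$$
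The last integral is positive. Thus (1) and (2) alone do not imply (7) for asymmetric $h$. The step of [5] that needs a further condition is the replacement of $N^{-1/2}$ by $\rho/\sqrt a$ in its equations (46) and (48).

### 4.2. A rough boundary

Even for the tests (3), absolute continuity of $q$ does not suffice. First observe what happens if $\hat\kappa$ is computed from a bounded step function $g$ in place of $\rho'$. The proof of Theorem 2(i) then gives
$$\sqrt a\,\big\{P_\xi(Z_N^{(k)}>0)-\tfrac12\big\}\to h_1E_\xi\{\sigma_1\gamma(g-\rho')\}.$$

For $j\ge1$, let $r_j\ge0$ be a continuous, piecewise linear function that vanishes outside $I_j=(2^{-j},2^{1-j})$ and has slopes at most $1$. By using a fine sawtooth, we can make
$$d_j=\max r_j+|\{x\in I_j:r_j'(x)\ne1\}|$$
as small as we please. Since $\int|r_j'|\le2|I_j|$, the function $\rho=2+\sum r_j$ is absolutely continuous. Use (3) with $q=\rho^2$, $\epsilon=1$ and $\epsilon_0=3$.

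Choose the $r_j$ recursively. Given $r_1,\dots,r_{j-1}$, form the test from $\rho_j=2+\sum_{i<j}r_i$ and the pivot from $g=\rho_j'+1_{(0,2^{1-j})}$. By the observation above, there is an $a_j\ge j$ at which this pivot is positive with probability greater than $\frac12+2/a_j$.

At $a=a_j$ the sample size is bounded, and each $\hat\theta_{n1}$ has a bounded density. So, if we require $\sum_{i\ge j}d_i$ to be small enough, this pivot equals the one formed from $\rho$ and $\rho'$ outside an event of probability $1/a_j$. Then (7) fails for $\rho$ along the sequence $a_j$.

## 5. Discussion

The proof shows where the corrections come from. With $D$ the derivative defined in Appendix A.2, we have $\kappa=-D\rho$. The mean correction works because $\int D(\rho\xi)\,d\lambda=0$, and the variance correction works because $\int D(\rho^2D\xi)\,d\lambda=0$. The estimators $\hat\sigma_1$ and $\hat\gamma$ enter multiplied by $a^{-1/2}$, so their biases never have to be calculated.

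The same proof covers the interval proposed in [5], whose critical value is taken from the $t$ distribution with $N$ degrees of freedom. If $z$ is the normal critical value, this amounts to multiplying $\tau$ by $1+(z^2+1)/(4N)+O(N^{-2})$. The effect is to add $-(z^2+1)\xi/(4N)$ to the coefficient $c_2$ in Appendix A.4. For $h=1_{[-z,z]}$ we have $h_1=0$ and $\Phi_4h=(z^2+1)h_2/4$, so the terms of order $1/a$ cancel. The average coverage error is therefore $o(1/a)$ under the conditions of Theorem 2(i).

We have used the fact that the log-likelihood is quadratic in $\theta$. The general exponential families of Section 2.1 of [5] are not treated here.

## Appendix A

We use three standard facts.

- *Likelihood.* On $\{N=n\}$, the stopped sample has the same density as a sample of fixed size $n$.
- *Doob's inequality.* A reverse martingale $T_n$ satisfies $E\sup_{n\ge r}\|T_n\|^4\le(4/3)^4E\|T_r\|^4$.
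- *Anscombe's theorem* [1]. The central limit theorem for independent, identically distributed vectors with finite variance remains valid at random indices $N_a$, provided that $N_a/a$ converges in probability to a positive constant.

### A.1. First-order behaviour of the estimators

Let $K$ be the support of $\xi$, let $\eta$ be as in (2), and let $K'\subset\Lambda$ be a compact set containing $K$ in its interior. Define
$$G=\{N>\eta a,\ \hat\lambda\in K'\},\qquad \langle F\rangle=\int_KE_\lambda(F1_G)\,d\lambda .$$
The event $G$ depends only on the data.

**Lemma 4.** *Under (2), uniformly on $K$,*
$$P_\lambda(G^c)=o(1/a)\qquad\text{and}\qquad E_\lambda(\|\hat\lambda-\lambda\|^41_G)=O(a^{-2}).$$
*Suppose further that $\lambda_a\to\lambda$ in $K$ and that $a/N\to\rho^2(\theta_1)$ in $P_{\lambda_a}$-probability. Then $\sqrt a(\hat\lambda-\lambda_a)\Rightarrow\rho(\theta_1)\zeta$ under $P_{\lambda_a}$, where $\zeta$ is the centred normal limit of $\sqrt n(\hat\lambda_n-\lambda)$ under $P_\lambda$.*

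*Proof.* Write $X_j=\theta+\Sigma^{1/2}e_j$, where $\Sigma$ is the covariance matrix and the $e_j$ are standard normal vectors. Let $\bar e_n$ and $S_n$ be their sample mean and sample covariance matrix. The $U$-statistics $T_n=(\bar e_n,S_n-I)$ form a reverse martingale with $E\|T_n\|^4=O(n^{-2})$. Hence
$$E\sup_{n\ge r}\|T_n\|^4=O(r^{-2}). \tag{8}$$
Now $\hat\theta-\theta=\Sigma^{1/2}\bar e_N$ and $\hat\Sigma-\Sigma=\Sigma^{1/2}(S_N-I)\Sigma^{1/2}$, and $\Sigma\mapsto\psi$ is a diffeomorphism. So the first two claims follow from (2) and (8).

If $\rho(\theta_1)>0$, the last claim follows from Anscombe's theorem, applied to the vectors $(e_j,e_je_j'-I)$, and the delta method. If $\rho(\theta_1)=0$, then $N/a\to\infty$ in probability, and $\sqrt aT_N\to0$ in probability by (8). □

Put $Y_j=(X_{2j}-\theta_2)/\sigma_2$. The four small quantities are
$$U=(\nu,\mu,W,\delta),\qquad\text{where }\nu=N^{-1/2}\text{ and }W=\bar Y_N=-\nu Z .$$
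For $\lambda\in K$, the estimate $\hat\kappa$ is uniformly bounded on $G$. For large $a$ the truncations are therefore inactive on $G$, so that $\mu=\hat\kappa/\sqrt a$ and $\tau^2=1+\mu^2$. Moreover, on $G$ the vector $U$ lies in a fixed compact subset of $\{\delta>-1\}$.

By Lemma 4, $\sqrt a\|U\|1_G$ has fourth moments bounded uniformly on $K$. Also, for almost every $\lambda\in K$,
$$\sqrt a\,U\Rightarrow(\rho,\ \kappa,\ \rho\zeta_1,\ \sqrt2\rho\zeta_2), \tag{9}$$
where $\zeta_1$ and $\zeta_2$ are independent standard normal variables. Consequently, if $Q$ is a quadratic form whose coefficients are bounded functions of $\lambda$, then $\lim a\langle Q(U)\rangle$ is found by substituting the limit (9) and integrating. This follows from uniform integrability and dominated convergence.

### A.2. A change of variable

Let $v=(\gamma\sigma_1,\sigma_2)'$, and let
$$D=\gamma\sigma_1\frac{\partial}{\partial\theta_1}+\sigma_2\frac{\partial}{\partial\theta_2}$$
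denote differentiation with respect to $\theta$ along $v$. Thus $\kappa=-D\rho$. Define
$$p(z)=\xi+(W+\nu z)D\xi+\tfrac12(W+\nu z)^2D^2\xi,$$
where $\xi$ and its derivatives are evaluated at $\lambda$.

**Lemma 5.** *Let $F(z)$ be a measurable function of $z$, $\psi$ and the stopped sample. Then, uniformly over $|F|\le1$,*
$$E_\xi\{F(Z)\}=\Big\langle\int F(z)p(z)\phi(z)\,dz\Big\rangle+o(1/a).$$

*Proof.* Fix $\psi$ and the stopped sample, and let $L$ be the likelihood. Since $\Sigma^{-1}v=(0,1/\sigma_2)'$, we have $D\log L=-\sqrt NZ$ and $DZ=\sqrt N$. On each line in the $\theta$-plane parallel to $v$, therefore, $Z$ is an affine coordinate and $L$ is proportional to $\phi(Z)$. The point of this line with coordinate $z$ is $\theta+(W+\nu z)v$, whichever point $\theta$ of the line we start from. It follows that
$$E_\xi\{F(Z)1_G\}=\int_\Lambda E_\lambda\Big[1_G\int F(z)\,\xi\big(\psi,\theta+(W+\nu z)v\big)\phi(z)\,dz\Big]d\lambda . \tag{10}$$
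Indeed, on each such line the inner integral is constant, and it equals the average of $F(Z)\xi$ with weight $L$. Integrating along the lines first gives (10).

It remains to replace $\xi$ by its Taylor polynomial. Let
$$R(\lambda,t)=\xi(\psi,\theta+tv)-\xi-tD\xi-\tfrac12t^2D^2\xi,\qquad \omega(r)=\int_\Lambda\sup_{0<|t|\le r}\frac{|R(\lambda,t)|}{t^2}\,d\lambda .$$
The last integrand is uniformly bounded and vanishes outside a set of measure $O(1+r)$. It tends to zero almost everywhere as $r\to0$, because the Lipschitz function $D\xi$ is differentiable almost everywhere on each line. Hence $\omega(r)=O(1+r)$, and $\omega(r)\to0$ as $r\to0$.

On $G$,
$$|W+\nu z|\le M:=\sup_{n>\eta a}|\bar Y_n|+|z|/\sqrt{\eta a}.$$
Regard $z$ as an independent standard normal variable. Then the distribution of $M$ does not depend on $\lambda$, and $EM^4=O(a^{-2})$ by (8). For each $r>0$, the error made in (10) is thus at most
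$$E\{M^2\omega(M)\}\le\omega(r)EM^2+C_rEM^4$$
for some constant $C_r$. Letting $a\to\infty$ and then $r\to0$ shows that it is $o(1/a)$. Finally, $P_\xi(G^c)=o(1/a)$. □

### A.3. Two bias estimates

**Lemma 6.** *Under (1) and (2), $\langle\xi\delta\rangle=o(1/a)$.*

*Proof.* With $V=\sum_{j\le N}(Y_j^2-1)$, we have
$$\delta=\frac V{N-1}+\frac N{N-1}(\nu^2-W^2).$$
The second term contributes $o(1/a)$ by (9).

For the first term, replace $\psi$ by the coordinates $s=\log\sigma_2$, $\gamma\sigma_1/\sigma_2$ and $\sigma_1^2(1-\gamma^2)$. Let $\tilde\xi$ be the prior density in the new coordinates. The conditional distribution of $X_{1j}$ given $X_{2j}$ does not involve $s$, so $\partial L/\partial s=VL$. Since $V/(N-1)$ is bounded on $G$ for $\lambda\in K$, we may integrate first over $s$, with the sample fixed. Integration by parts and dominated convergence give
$$a\Big\langle\frac{\xi V}{N-1}\Big\rangle=-\int\frac{\partial\tilde\xi}{\partial s}\,E_\lambda\Big(\frac{a1_G}{N-1}\Big)\to-\int\frac{\partial\tilde\xi}{\partial s}\,\rho^2(\theta_1)=0 .\qquad\square$$

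The next lemma is needed only for part (ii) of the theorem.

**Lemma 7.** *Assume (2) and (4). If $w$ is continuous on $\Lambda$ and vanishes outside $K$, and $f$ is locally of bounded variation, then*
$$\big\langle w\{f(\hat\theta_1)-f(\theta_1)\}\big\rangle=o(a^{-1/2}).$$

*Proof.* First let $f=1_{(c,\infty)}$, and substitute $\theta_1=c-u/\sqrt a$. The left-hand side, multiplied by $\sqrt a$, becomes
$$\iiint w(\psi,c-u/\sqrt a,\theta_2)\,E_\lambda\Big[\big(1_{\{\sqrt a(\hat\theta_1-\theta_1)>u\}}-1_{\{u<0\}}\big)1_G\Big]\,du\,d\theta_2\,d\psi .$$
By Lemma 4 and Chebyshev's inequality, the expectation is $O\{1/(1+u^2)\}$ on $K$, uniformly in $a$ and $c$.

By (4) and the consistency of $\hat\theta_1$, the last part of Lemma 4 applies along every convergent sequence in $K$. For $u\ne0$, the integrand therefore tends to
$$w(\psi,c,\theta_2)\big[P\{\sigma_1\rho(c)\zeta_1>u\}-1_{\{u<0\}}\big],$$
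which is odd in $u$. So the integral tends to zero, and it is bounded uniformly in $c$.

For general $f$, note that on $G$ both $\theta_1$ and $\hat\theta_1$ lie in a fixed compact interval. Apart from a null set, both avoid the countably many discontinuities of $f$. Hence
$$f(\hat\theta_1)-f(\theta_1)=\int\big(1_{\{\hat\theta_1>c\}}-1_{\{\theta_1>c\}}\big)\,df(c),$$
the integral being over that interval. Dominated convergence completes the proof. □

### A.4. Proof of Theorem 2

(i) Let $\alpha=\{(1+\mu^2)(1+\delta)\}^{-1/2}$. Since $\mu$, $\tau$ and $\delta$ depend only on $\psi$ and the data, Lemma 5 gives
$$E_\xi\{h(Z_N^{(k)})\}=\langle J(U)\rangle+o(1/a),\qquad J(U)=\int h(\alpha z-\mu/\tau)\,p(z)\phi(z)\,dz .$$
After the substitution $y=\alpha z-\mu/\tau$, the vector $U$ no longer appears inside $h$. So $J$ is a smooth function of $U$ on $\{\delta>-1\}$. Its third derivatives are bounded on compact sets, uniformly in $\lambda$ and $|h|\le1$.

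Each Taylor coefficient of $J$ at $U=0$ is the integral of $h$ against a polynomial multiple of $\phi$. We can identify the polynomials by taking $h(y)=e^{ty}$, for which $h_j=t^je^{t^2/2}$. Write $p=A+BH_1+CH_2$, where
$$A=\xi+WD\xi+\tfrac12(W^2+\nu^2)D^2\xi,\qquad B=\nu D\xi+\nu WD^2\xi,\qquad C=\tfrac12\nu^2D^2\xi .$$
For this $h$,
$$e^{-t^2/2}J(U)=\exp\{-t\mu/\tau+\tfrac12(\alpha^2-1)t^2\}\,(A+B\alpha t+C\alpha^2t^2).$$
To second order in $U$, we have $\mu/\tau=\mu$ and $\alpha^2-1=\delta^2-\delta-\mu^2$. To the same order, the right-hand side is therefore
$$\big\{1-\mu t+\tfrac12(\delta^2-\delta)t^2+\tfrac12\mu\delta t^3+\tfrac18\delta^2t^4\big\}\big\{A+(B-\tfrac12\nu\delta D\xi)t+Ct^2\big\}.$$
Collecting powers of $t$, we obtain, uniformly over $|h|\le1$,
$$J(U)=\sum_{j=0}^4c_jh_j+O(\|U\|^3), \tag{11}$$
where $c_0=A$ and
$$\begin{aligned}
c_1&=\nu D\xi-\mu\xi+W(\nu D^2\xi-\mu D\xi)-\tfrac12\nu\delta D\xi,\\
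c_2&=\tfrac12\nu^2D^2\xi-\mu\nu D\xi+\tfrac12(\delta^2-\delta)\xi-\tfrac12W\delta D\xi,\\
c_3&=\tfrac12\delta(\mu\xi-\nu D\xi),\\
c_4&=\tfrac18\delta^2\xi .
\end{aligned}$$

The remainder in (11) contributes $O(a^{-3/2})$ to $\langle J(U)\rangle$. Taking $h\equiv1$ shows that $\langle c_0\rangle=1+o(1/a)$. Define
$$b_a=\langle\nu D\xi-\mu\xi\rangle . \tag{12}$$
By (9), the terms in $W\nu$, $W\mu$, $W\delta$, $\nu\delta$ and $\mu\delta$ contribute $o(1/a)$, since their rescaled limits have mean zero. Hence
$$\langle c_1\rangle=b_a+o(1/a),\qquad\langle c_3\rangle=o(1/a).$$
Also, by (9) and Lemma 6,
$$a\langle c_4\rangle\to\tfrac14E_\xi(\rho^2),\qquad a\langle c_2\rangle\to\int\big(\tfrac12\rho^2D^2\xi-\kappa\rho D\xi\big)\,d\lambda+E_\xi(\rho^2).$$
As $\kappa=-D\rho$, the last integrand is $\frac12D(\rho^2D\xi)$. Its integral is zero, because $\rho^2D\xi$ is Lipschitz with compact support. Since $h_2+h_4/4=\Phi_4h$, this proves (6).

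(ii) By Lemma 1, we may assume (4). Write $\hat\kappa=-\hat\beta\rho'(\hat\theta_1)$, where $\hat\beta$ is the estimate of $\beta=\sigma_1\gamma$ used in case $k$. Then
$$\sqrt a\,b_a=\big\langle\sqrt{a/N}\,D\xi+\hat\beta\rho'(\hat\theta_1)\xi\big\rangle .$$
We make three replacements, each with error $o(a^{-1/2})$.

First, replace $\sqrt{a/N}$ by $\rho(\hat\theta_1)$. This is allowed by (4), since both are bounded on $G$.

Next, replace $\hat\beta$ by $\beta$. By Lemma 4, $\sqrt a(\hat\beta-\beta)\rho'(\hat\theta_1)1_G$ has fourth moments bounded on $K$, and for almost every $\lambda$ its limiting distribution has mean zero.

Finally, replace $\hat\theta_1$ by $\theta_1$, using Lemma 7 with $(w,f)=(D\xi,\rho)$ and with $(w,f)=(\beta\xi,\rho')$.

Since $P_\lambda(G^c)=o(1/a)$ uniformly on $K$, we are left with
$$\sqrt a\,b_a=\int(\rho D\xi+\xi D\rho)\,d\lambda+o(a^{-1/2})=\int D(\rho\xi)\,d\lambda+o(a^{-1/2})=o(a^{-1/2}).\qquad\square$$

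### A.5. Proof of Lemma 1

Condition (2) holds because $N\ge m_0$. For large $a$,
$$\rho^2(\hat\theta_{N-1,1})\le\frac a{N-1}\qquad\text{and}\qquad\frac aN\le\rho^2(\hat\theta_{N1})+O(1/a).$$
The first inequality follows from $\rho\le\epsilon_0$ if $N=m_0$. Otherwise it follows from $q(\hat\theta_{N-1,1})<a/(N-1)$ and $\epsilon^2\le a/(N-1)$. The second follows from $\rho\ge\epsilon$ if $N=m$. Otherwise it follows from $a/N\le q(\hat\theta_{N1})$ and $a/N\le\epsilon_0^2+O(1/a)$. Hence
$$\epsilon\,\big|\sqrt{a/N}-\rho(\hat\theta_1)\big|\le\big|\rho^2(\hat\theta_{N1})-\rho^2(\hat\theta_{N-1,1})\big|+O(1/a).$$

Fix a compact set $K$ and define $G$ as in Appendix A.1. As $\rho$ is bounded and locally Lipschitz, the right-hand side is $O(|\Delta_N|+1/a)$ on $G$, where $\Delta_n=\hat\theta_{n1}-\hat\theta_{n-1,1}$. The variable $\Delta_n$ is centred normal with variance $\sigma_1^2/\{n(n-1)\}$. So, uniformly on $K$,
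$$E_\lambda|\Delta_N|\le\Big(\sum_{n\ge m_0}E_\lambda\Delta_n^4\Big)^{1/4}=O(a^{-3/4}).$$
Together with $P_\lambda(G^c)=o(1/a)$, this gives (4). Finally, (4) implies (1), because $\hat\theta_1$ is consistent by Lemma 4. □
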